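# Discount-Uniform Berry–Esseen Bounds for a Class of Convex Stationary Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Sample Average Approximation (SAA) of discounted stationary control problems with a compact convex state-control set, bounded noise, convex Lipschitz costs, affine dynamics and a Lipschitz value function. We assume either that the model is jointly convex in state, control and noise, with a noise density comparable to a log-concave one, or that the expected cost is strongly convex. For sample size $N$, the normalized SAA error is shown to equal an average of iid variables up to a remainder of order $1/N$, apart from logarithms. This gives asymptotic normality and, when the limiting variance is positive, a Berry–Esseen bound of nearly optimal order. Neither uniqueness of optimal policies nor ergodicity is required. If the Lipschitz constant of the value function stays bounded as the discount factor tends to one, the remainder bound is uniform in the discount factor. A single normal limit then holds however fast the discount factor approaches one. Inventory and hydro-thermal models illustrate the results.

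**Key Words:** stationary stochastic programs, Sample Average Approximation, Central Limit Theorem, Berry–Esseen bound, vanishing discount, Prékopa–Leindler inequality

## 1 Introduction

We study the discounted control problem

$$\min_{u_t\in\mathcal U(x_t)}\ \mathbb E\Big[\sum_{t=0}^\infty\gamma^t c(x_t,u_t,\xi_t)\Big]\quad\text{s.t.}\quad x_{t+1}=F(x_t,u_t,\xi_t). \tag{1.1}$$

Here $x_t\in\mathbb R^n$ is the state, $u_t\in\mathbb R^m$ is the control, $\gamma\in(0,1)$, and the $\xi_t$ are iid with distribution $P$ on $\Xi\subset\mathbb R^d$. Let $V(x)$ be the optimal value for $x_0=x$. The SAA method replaces $P$, at every stage, by the empirical measure $P_N$ of one iid sample $\xi^1,\dots,\xi^N$. We denote the resulting value by $\hat V_N(x)$.

Shapiro and Cheng [11] argued that $N^{1/2}(1-\gamma)(\hat V_N(x)-V(x))$ is approximately normal, with a variance that is insensitive to $\gamma$. Their general argument is heuristic. Their rigorous Central Limit Theorem (CLT), [11, Theorem 3.1], concerns the scalar inventory model with fixed $\gamma$. Limit theorems have also been obtained for finite Markov decision processes [12] and for finite horizons [7].

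The closest result is that of Chen, Isik and Milz [4]. For fixed $\gamma$ they prove a functional CLT, assuming uniqueness of optimal one-step costs and transitions together with a linearization condition. Their sufficient condition for convex models covers state dimension at most three. Without uniqueness they obtain, under further conditions, a limit that may be non-Gaussian. They also mention, without pursuing it, possible convergence of the normalized variance as $\gamma\uparrow1$.

A limit theorem for fixed $\gamma$ does not say how large $N$ must be before the normal approximation is valid. That threshold could grow with $(1-\gamma)^{-1}$ even when the normalized variance does not. Under the convexity and regularity assumptions (A1)–(A3) below, we prove that with high probability

$$(1-\gamma)\big(\hat V_N(x)-V(x)\big)=\frac1N\sum_{j=1}^N\varphi_x(\xi^j)+O\Big(\frac{\log^{11/2}N}{N}\Big), \tag{1.2}$$

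where $\varphi_x$ is an explicit function of mean zero. The discount factor enters the remainder only through the oscillation and the Lipschitz constant of $V$. For this class of problems, (1.2) improves on the results above in three ways.

- It is a finite-sample statement, valid in every dimension, and its order in $N$ is optimal up to logarithms.
- It gives a normal limit with no uniqueness or linearization hypothesis.
- If $V$ is Lipschitz uniformly in $\gamma$, it is uniform over $\gamma\in(0,1)$, with no mixing assumption. In that case we also prove that the normalized variance converges as $\gamma\uparrow1$.

We do not treat risk averse or nonconvex problems. For the inventory model, our assumption on the demand is more restrictive than that of [11].

Section 2 contains the results and their proofs. Section 3 verifies the assumptions for inventory and hydro-thermal models, and Section 4 discusses sharpness.

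## 2 General analysis

Let $\mathcal Z$ be the set of admissible pairs $z=(x,u)$, let $\mathcal X$ be its projection on $\mathbb R^n$, and let $\mathcal U(x)$ be its sections. We write $Pf=\int f\,dP$ and $\operatorname{osc}f=\sup f-\inf f$. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|\cdot|$ is the Euclidean norm. The value function is the bounded solution of the Bellman equation

$$V(x)=\inf_{u\in\mathcal U(x)}P\Phi(x,u,\cdot),\qquad \Phi(z,\xi):=c(z,\xi)+\gamma V(F(z,\xi)). \tag{2.1}$$

We make the following assumptions, with constants $B,L,\kappa\ge1$.

**(A1)** The set $\mathcal Z$ is nonempty, convex and compact, and $\Xi$ is compact. The mappings $c:\mathcal Z\times\Xi\to\mathbb R$ and $F:\mathcal Z\times\Xi\to\mathcal X$ are continuous. For every $\xi$, $c(\cdot,\xi)$ is convex and $F(\cdot,\xi)$ is affine.

**(A2)** We have $\operatorname{osc}c+\operatorname{osc}V\le B$ and $\operatorname{diam}\mathcal Z\le L$. The mappings $V$, $c(\cdot,\xi)$ and $F(\cdot,\xi)$, $\xi\in\Xi$, are $L$-Lipschitz.

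**(A3)** One of the following holds.

(i) The set $\Xi$ is convex, $c$ is convex and $F$ is affine jointly in $(z,\xi)$, and $P$ has a density $pe^{-W}$ on $\Xi$ with $W$ convex and $1\le p\le\kappa$.

(ii) The function $z\mapsto Pc(z,\cdot)-\frac\mu2|z|^2$ is convex for some $\mu\ge16L^4/\kappa$.

Condition (i) allows piecewise linear costs and any density bounded above and away from zero on a convex body. Condition (ii) requires no density. Note that $B$ bounds the oscillation of $V$, not its size.

Since $P\Phi$ is continuous on $\mathcal Z$, there is a Borel minimizer $\pi(x)$ in (2.1). Fix any such policy. Let $K$ be its transition kernel, and let $\mathbb E_x$ refer to its trajectory $z_t=(x_t,\pi(x_t))$ started at $x$. Define functions of $\xi$ by

$$\zeta_z:=\Phi(z,\cdot)-P\Phi(z,\cdot),\qquad \psi_{R,x}:=\sum_{t<R}\gamma^t\,\mathbb E_x\zeta_{z_t},\qquad \varphi_x:=(1-\gamma)\psi_{\infty,x}.$$

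The expectation acts on $z_t$ only. Put $\sigma_x:=\|\varphi_x\|$. Then $\sigma_x^2/(1-\gamma)^2$ is the variance identified in [4, Proposition 3.2]. As shown there, it generally differs from the variance of the total discounted cost, which was suggested in [11, (2.13)].

Throughout, $C$ denotes absolute constants and $N\ge3$.

**Theorem 2.1** *Suppose that* (A1)–(A3) *hold. Let $\delta\in(0,1)$ and $\ell:=(n+m)\log(2LN)+\log(1/\delta)$. Then, with probability at least $1-\delta$,*

$$\sup_{x\in\mathcal X}\Big|(1-\gamma)\big(\hat V_N(x)-V(x)\big)-P_N\varphi_x\Big|\le\frac{C\kappa B\,\ell^{3/2}\log^4N}{N}. \tag{2.2}$$

To state the consequences, set

$$Y_{N,\gamma}(x):=N^{1/2}(1-\gamma)\big(\hat V_N(x)-V(x)\big),\qquad \epsilon_N:=\frac{\kappa B\,[(n+m)\log(2LN)]^{3/2}\log^4N}{N^{1/2}}.$$

**Corollary 2.1** *Under* (A1)–(A3), *for every $x\in\mathcal X$,*

$$\mathbb E\big(Y_{N,\gamma}(x)-N^{1/2}P_N\varphi_x\big)^2\le C\epsilon_N^2. \tag{2.3}$$

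*Thus $\varphi_x\in L^2(P)$ does not depend on the choice of $\pi$, and $Y_{N,\gamma}(x)$ converges in distribution to $\mathcal N(0,\sigma_x^2)$. If $\sigma_x>0$, then*

$$\sup_{t\in\mathbb R}\big|\Pr\{Y_{N,\gamma}(x)\le t\}-\Pr\{\mathcal N(0,\sigma_x^2)\le t\}\big|\le C\epsilon_N/\sigma_x. \tag{2.4}$$

**Corollary 2.2** *Suppose that* (A1)–(A3) *hold with the same $B,L,\kappa$ for all $\gamma\in(0,1)$. Then there is $\varphi_*\in L^2(P)$ such that*

$$\sup_{x\in\mathcal X}\|\varphi_x-\varphi_*\|\le C\epsilon_N\quad\text{whenever }\gamma\ge1-1/N. \tag{2.5}$$

*For every sequence $\gamma_N\to1$ and every $x$, $Y_{N,\gamma_N}(x)$ converges in distribution to $\mathcal N(0,\|\varphi_*\|^2)$. The same is true of $N^{1/2}(\hat\rho_N-\rho)$, where $\rho:=\lim_{\gamma\uparrow1}(1-\gamma)V(x)$ and $\hat\rho_N:=\limsup_{\gamma\uparrow1}(1-\gamma)\hat V_N(x)$.*

The proof has three parts. First, convexity forces $\psi_{R,x}/R$ to forget the initial state at a rate close to $R^{-1/2}$, even if the state process does not mix. Second, we bound the effect of reusing one sample over $R$ stages. Third, we sum these effects over dyadic values of $R$.

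### 2.1 Stability of the true problem

We write $A\lesssim A'$ for $A\le CA'$. By (A1) the Bellman operator preserves convexity, so $V$ is convex. For $z=(x,u)$ and $z'=(x',u')$, with midpoint $\bar z=(\bar x,\bar u)$, define the nonnegative quantities

$$\begin{aligned}\Delta(z)&:=P\Phi(z,\cdot)-V(x),\\ G(x,x')&:=V(x)+V(x')-2V(\bar x),\\ J_c(z,z')&:=P[c(z,\cdot)+c(z',\cdot)-2c(\bar z,\cdot)],\\ J(z,z')&:=P[\Phi(z,\cdot)+\Phi(z',\cdot)-2\Phi(\bar z,\cdot)].\end{aligned}$$

Under (A3)(ii) we have $J_c\ge\mu|z-z'|^2/4$, and therefore

$$\|\zeta_z-\zeta_{z'}\|^2\le4L^4|z-z'|^2\le\kappa J_c(z,z'). \tag{2.6}$$

The inequality between the outer terms is our only use of (A3)(ii), and it is preserved when $c$ is divided by $B$. Until Theorem 2.1 is proved we may therefore assume that $B=1$. Then $|\zeta_z|\le1$ and $G(x,x')\le\min\{2,L|x-x'|\}$. Moreover, $G$ is $2L$-Lipschitz in each argument.

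Since $F(\cdot,\xi)$ is affine and $P\Phi(\bar z,\cdot)\ge V(\bar x)$,

$$J(z,z')=J_c(z,z')+\gamma PG\big(F(z,\cdot),F(z',\cdot)\big)\le G(x,x')+\Delta(z)+\Delta(z'). \tag{2.7}$$

Consequently, two trajectories of $\pi$ driven by the same noise satisfy, for every $k$,

$$\sum_{t<k}\gamma^t\,\mathbb EJ_c(z_t,z_t')+\gamma^k\,\mathbb EG(x_k,x_k')\le G(x_0,x_0'). \tag{2.8}$$

We need the following variance inequality. Deriving such inequalities from the Prékopa–Leindler inequality is a known idea [2]. A related estimate underlies the stability theory of optimal transport potentials [5].

**Lemma 2.1** *Let $\Xi$ and $P$ be as in* (A3)(i). *Let $f_0,f_1,f_2$ be Borel functions on $\Xi$, each of oscillation at most $b$, such that $f_1(\xi)+f_2(\xi')\ge2f_0((\xi+\xi')/2)$ for all $\xi,\xi'$. Then*

$$\operatorname{Var}_P(f_1-f_2)\le4e^6\kappa b\,P(f_1+f_2-2f_0).$$

**Proof.** By scaling, take $b=1$. Put $f=f_1-f_2$ and $g=f_1+f_2-2f_0\ge0$. Since $\operatorname{Var}_Pf\le1$, we may assume that $Pg<1$, and hence that $g\le5$.

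The Prékopa–Leindler inequality [10] states that $(\int h_0)^2\ge\int h_1\int h_2$ for nonnegative measurable functions satisfying $h_0((\xi+\xi')/2)^2\ge h_1(\xi)h_2(\xi')$. Apply it to $h_i=e^{-f_i-W}\mathbf 1_\Xi$. For the probability measure $Q$ with density proportional to $e^{-(f_1+f_2)/2-W}$ on $\Xi$, we obtain

$$1+e^5Qg\ge(Qe^{g/2})^2\ge Qe^{f/2}\,Qe^{-f/2}\ge1+\tfrac14\operatorname{Var}_Qf.$$

The last step uses that the product equals $\iint\cosh\big((f(\xi)-f(\xi'))/2\big)\,dQ\,dQ$. The supremum and infimum of $dP/dQ$ differ by a factor of at most $e\kappa$, which gives the claim. ∎

**Proposition 2.1** *Under* (A1)–(A3) *with $B=1$, for all $z,z',x,x'$ and integers $R\ge1$,*

$$\|\zeta_z-\zeta_{z'}\|^2\lesssim\kappa J(z,z'), \tag{2.9}$$

$$\|\psi_{R,x}-\psi_{R,x'}\|^2\lesssim(\kappa+\log^2R)\,R\,G(x,x'). \tag{2.10}$$

The essential feature of (2.10) is the factor $R$ in place of $R^2$. In case (i), the first step below is an analytic form of coupling two trajectories through slightly different noise (cf. [6]). The second step is a dyadic variance recursion of the kind used in [8].

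**Proof.** In case (ii), (2.9) follows from (2.6). By (2.6), (2.8) and Cauchy–Schwarz,

$$\|\psi_{R,x}-\psi_{R,x'}\|^2\le R\sum_{t<R}\gamma^t\,\mathbb E\|\zeta_{z_t}-\zeta_{z_t'}\|^2\le\kappa RG(x,x').$$

Consider case (i). With $\bar\xi=(\xi+\xi')/2$, joint convexity gives

$$\Phi(z,\xi)+\Phi(z',\xi')-2\Phi(\bar z,\bar\xi)\ge\gamma G\big(F(z,\xi),F(z',\xi')\big)\ge0. \tag{2.11}$$

Thus (2.9) follows from Lemma 2.1. To prove (2.10), fix $g\in L^2(P)$ with $\|g\|=1$ and set

$$S_r:=\sum_{t<r}\gamma^t\langle\zeta_{z_t},g\rangle,\qquad U_r(x):=\mathbb E_xS_r=\langle\psi_{r,x},g\rangle.$$

Write $\mathsf Vh:=K(h^2)-(Kh)^2$ and $\theta_0:=(24e^6\kappa)^{-1}$.

*Step 1.* Suppose that $\omega>0$ and $\operatorname{Var}_xS_r\le\omega^2$ for all $x$ and all $r\le R$. Let $0<\theta\le\theta_0$ and $A:=12\theta\omega^2+R/(2\theta)$. We claim that

$$|U_r(x)-U_r(x')|\le2\sqrt{A\,G(x,x')},\qquad r\le R. \tag{2.12}$$

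Fix $r\le R$ and $\varepsilon>0$ with $A\varepsilon^2\le2$. For $0\le t\le r$, put

$$M_t:=\gamma^tU_{r-t},\qquad v_t(x):=\gamma^{2t}\operatorname{Var}_xS_{r-t},\qquad q_t:=4\theta\varepsilon^2h(v_t),$$

where $h(v):=2v-v^2/(2\omega^2)$. Then $0\le q_t\le6\theta\varepsilon^2\omega^2\le1$.

The law of total variance gives $v_t=Kv_{t+1}+\mathsf VM_{t+1}$. Since $1\le h'\le2$ on $[0,\omega^2]$,

$$h(v_t)\ge Kh(v_{t+1})+\frac{\mathsf Vv_{t+1}}{2\omega^2}+\mathsf VM_{t+1},\qquad \mathsf Vq_{t+1}\le64\theta^2\varepsilon^4\,\mathsf Vv_{t+1}.$$

Using $\theta\varepsilon^2\omega^2\le1/6$ and $\theta\le3/64$, we conclude that

$$q_t\ge Kq_{t+1}+4\theta\big(\varepsilon^2\mathsf VM_{t+1}+\mathsf Vq_{t+1}\big). \tag{2.13}$$

Let $e_t:=(r-t)\varepsilon^2/(2\theta)$. We show by backward induction that, for all $x,x'$,

$$\varepsilon\big(M_t(x')-M_t(x)\big)\le\gamma^tG(x,x')+q_t(x)+q_t(x')+e_t. \tag{2.14}$$

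This is clear for $t=r$. Suppose it holds for $t+1$. Then $\varepsilon\operatorname{osc}M_{t+1}\le2+A\varepsilon^2\le4$. For $z=(x,\pi(x))$ and $z'=(x',\pi(x'))$, define

$$\begin{aligned}f_1&:=\gamma^t\Phi(z,\cdot)+(q_{t+1}+\varepsilon M_{t+1})(F(z,\cdot))+e_{t+1},\\ f_2&:=\gamma^t\Phi(z',\cdot)+(q_{t+1}-\varepsilon M_{t+1})(F(z',\cdot)),\\ f_0&:=\gamma^t\Phi(\bar z,\cdot).\end{aligned}$$

By (2.11) and the induction hypothesis, Lemma 2.1 applies with $b=6$. Together with (2.7), it yields

$$\theta\operatorname{Var}_P(f_1-f_2)\le\gamma^tG(x,x')+\varepsilon\Lambda+Kq_{t+1}(x)+Kq_{t+1}(x')+e_{t+1},$$

where $\Lambda:=KM_{t+1}(x)-KM_{t+1}(x')$.

Let $f:=\gamma^t(\zeta_z-\zeta_{z'})$. Up to a constant, $f_1-f_2$ is the sum of $f$ and four other terms. Hence

$$\operatorname{Var}_P(f_1-f_2)\ge\tfrac12\|f\|^2-4\big(\varepsilon^2\mathsf VM_{t+1}+\mathsf Vq_{t+1}\big)(x)-4\big(\varepsilon^2\mathsf VM_{t+1}+\mathsf Vq_{t+1}\big)(x').$$

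By (2.13), it follows that

$$\tfrac\theta2\|f\|^2-\varepsilon\Lambda\le\gamma^tG(x,x')+q_t(x)+q_t(x')+e_{t+1}.$$

On the other hand,

$$\varepsilon\big(M_t(x')-M_t(x)\big)=-\varepsilon\langle f,g\rangle-\varepsilon\Lambda\le\tfrac\theta2\|f\|^2+\tfrac{\varepsilon^2}{2\theta}-\varepsilon\Lambda.$$

This proves (2.14). At $t=0$ we obtain $\varepsilon|U_r(x)-U_r(x')|\le G(x,x')+A\varepsilon^2$. Taking $\varepsilon^2=G(x,x')/A$, or letting $\varepsilon\downarrow0$ if $G(x,x')=0$, proves (2.12).

*Step 2.* Let $b_k:=\theta_0^{-1/2}+2k$. We show by induction that the hypothesis of Step 1 holds for $R=2^k$ with $\omega=R^{1/2}b_k^2$. For $k=0$ the variance is zero.

Given the assertion for $k$, take $\theta=b_k^{-2}$, so that $A\le13Rb_k^2$. For $R<r\le2R$, write $S_r=S_R+\gamma^RS'$. Then

$$S_r-\mathbb E_xS_r=(S_R-\mathbb E_xS_R)+\gamma^R\big(S'-U_{r-R}(x_R)\big)+\gamma^R\big(U_{r-R}(x_R)-\mathbb E_xU_{r-R}(x_R)\big).$$

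The first two terms are orthogonal, and each has variance at most $\omega^2$. By (2.12), the third has variance at most $2A$. Therefore

$$(\operatorname{Var}_xS_r)^{1/2}\le\sqrt{2R}\,\big(b_k^2+\sqrt{13}\,b_k\big)\le\sqrt{2R}\,b_{k+1}^2,$$

which completes the induction.

Now (2.12) gives $|U_r(x)-U_r(x')|^2\le52\cdot2^kb_k^2\,G(x,x')$ for $r\le2^k$. Choosing the least such $k$ and taking the supremum over $g$ proves (2.10). ∎

### 2.2 Estimates for the SAA problem

We continue to assume (A1)–(A3) with $B=1$. Put

$$a:=\kappa+\log^2N,\qquad \tau_R:=R\ell/N,\qquad w_R(x):=P_N\psi_{R,x}.$$

The contraction property of the empirical Bellman operator gives

$$(1-\gamma)\sup_x|\hat V_N(x)-V(x)|\le\sup_z|P_N\zeta_z|\le1. \tag{2.15}$$

The left side of (2.2) is thus at most $2$, and we may assume that $N\ge\max\{\ell,a\}$.

We say that an estimate holds *with high probability* (w.h.p.) if, for each $k\ge1$, it holds outside an event of probability $e^{-k\ell}$ with implied constants depending only on $k$. Any $e^{C\ell}$ such estimates with common constants hold simultaneously w.h.p. Note that $e^\ell\ge N/\delta$.

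We use Bernstein's inequality in a separable Hilbert space [9]. If $X_i$ are independent centered vectors with $\|X_i\|\le b$ and $\sum\mathbb E\|X_i\|^2\le v$, then

$$\Pr\Big\{\Big\|\sum X_i\Big\|>C\big(\sqrt{vt}+bt\big)\Big\}\le2e^{-t},\qquad t>0. \tag{2.16}$$

It has the following uniform version. Let $h_\alpha$ be Hilbert space valued Borel functions on $\Xi$, indexed by $\mathcal Z$ or $\mathcal Z^2$. Suppose that, for all $\xi$,

$$\|h_\alpha(\xi)\|\lesssim b,\qquad \|h_\alpha(\xi)-h_{\alpha'}(\xi)\|\lesssim bL^2\big(|\alpha-\alpha'|+|\alpha-\alpha'|^{1/2}\big).$$

Then for any fixed $I\subset\{1,\dots,N\}$, w.h.p. and for all $\alpha$,

$$\Big\|\sum_{i\in I}\big(h_\alpha(\xi^i)-Ph_\alpha\big)\Big\|\lesssim\sqrt{|I|\,\ell\operatorname{Var}_Ph_\alpha}+b\ell. \tag{2.17}$$

To see this, apply (2.16) on an $(LN)^{-4}$-net, which has at most $e^{C\ell}$ points. Passing to the nearest net point changes the function, and hence its standard deviation, by $O(b/N)$.

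Given the sample, $\hat{\mathbb E}$ denotes expectation over trajectories whose noise is drawn from $P_N$. For an admissible stationary policy $\varpi$, which may depend on the sample, let $\hat K_\varpi$ be the corresponding kernel, and let $\hat K:=\hat K_\pi$. Along the trajectory of $\varpi$ from $x$, define

$$D_R(x):=\sum_{t<R}\gamma^t\,\hat{\mathbb E}\Delta(z_t).$$

Finally, fix an $(LN^2)^{-1}$-net of $\mathcal X$ with at most $e^{C\ell}$ points. Let $x^\sharp$ be a net point nearest to $x$, so that $G(x,x^\sharp)\le N^{-2}$.

**Lemma 2.2** *Fix $I\subset\{1,\dots,N\}$ and $1\le R\le N$. W.h.p., for all $z,z',x,x'$,*

$$\Big|\sum_{i\in I}(\zeta_z-\zeta_{z'})(\xi^i)\Big|\lesssim\sqrt{|I|\,\ell\kappa J(z,z')}+\ell, \tag{2.18}$$

$$\Big|\sum_{i\in I}(\psi_{R,x}-\psi_{R,x'})(\xi^i)\Big|\lesssim\sqrt{|I|\,\ell aR\,G(x,x')}+R\ell. \tag{2.19}$$

*Also w.h.p., the following holds for all policies $\varpi$ and all initial states. If $x_t$ follows $\varpi$ and $x_t'$ follows $\pi$, with the same noise drawn from $P_N$, then*

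$$\gamma^R\,\hat{\mathbb E}G(x_R,x_R')\lesssim G(x_0,x_0')+D_R(x_0)+\tau_R. \tag{2.20}$$

**Proof.** Estimate (2.18) follows from (2.9) and (2.17).

For pairs of net points, (2.19) follows from (2.10) and (2.16). For general $x$, write $\psi_{R,x}-\psi_{R,x^\sharp}=\sum_{t<R}\gamma^t\mathbb E(\zeta_{z_t}-\zeta_{z_t'})$, using trajectories with the same noise. By (2.18), (2.7) and (2.8), the sum of this function over $\xi^i$, $i\in I$, is in absolute value at most of order $R(\sqrt{\ell\kappa/N}+\ell)\lesssim R\ell$. Since $G(x^\sharp,x'^\sharp)\le G(x,x')+4N^{-2}$ and $a\le N$, (2.19) follows.

For (2.20), let $h(s):=s-s^2/8$, so that $1/2\le h'\le1$ on $[0,2]$. Put $Y:=\gamma^{t+1}G(F(z,\cdot),F(z',\cdot))$. By (2.17), w.h.p. for all $z,z'$ and $t<R$,

$$P_Nh(Y)\le h(PY)-\tfrac18\operatorname{Var}_PY+O\Big(\sqrt{\tfrac\ell N\operatorname{Var}_PY}+\tfrac\ell N\Big)\le h(PY)+O(\ell/N).$$

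By (2.7), $h(PY)\le h(\gamma^tG(x,x'))+\gamma^t(\Delta(z)+\Delta(z'))$. Summing along the two trajectories, with $\Delta(z_t')=0$, gives (2.20). ∎

Taking the whole sample in (2.19), we have w.h.p.

$$|w_R(x)-w_R(x')|\lesssim\sqrt{a\tau_RG(x,x')}+\tau_R,\qquad x,x'\in\mathcal X. \tag{2.21}$$

The next lemma handles the dependence between $\hat K$ and $w_R$, which come from the same sample. Its first step adapts the total variance argument of [1]. Its last step adapts the truncated Efron–Stein argument of [3, Section 3.6].

**Lemma 2.3** *Fix $x\in\mathcal X$ and $1\le R\le N/\ell$. W.h.p.,*

$$\gamma^{R/2}\big|\hat K^Rw_R(x)-K^Rw_R(x)\big|\lesssim\sqrt{a\ell}\;\tau_R.$$

**Proof.** Write $\tau=\tau_R\le1$, and set

$$\chi_y:=\gamma^{R/2}(\psi_{R,y}-\psi_{R,x}),\qquad w(y):=P_N\chi_y.$$

Then $|\chi_y|\le2R$ and $P\chi_y=0$. By (2.21), $\sup|w|\lesssim\sqrt{a\tau}$ w.h.p.

Let $\hat K_j$ be the kernel of $\pi$ under the empirical measure with $\xi^j$ omitted. Let $\nu$, $\hat\nu$ and $\hat\nu_j$ be the $R$-step distributions from $x$ under $K$, $\hat K$ and $\hat K_j$. We must bound $Z:=(\hat\nu-\nu)w$. Define

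$$\alpha_j:=(\hat\nu-\hat\nu_j)w,\qquad \beta_j:=\int\chi_y\,(\hat\nu_j-\nu)(dy),\qquad Z_j:=\frac1N\sum_{i\ne j}\beta_j(\xi^i).$$

Neither $Z_j$ nor the function $\beta_j$ depends on $\xi^j$, and

$$Z-Z_j=\alpha_j+\beta_j(\xi^j)/N,\qquad |\beta_j|\le4R. \tag{2.22}$$

*Step 1: w.h.p., $\|\beta_j\|^2\lesssim aR\tau$ for all $j$.* For $k\le R$ let $\chi^k:=K^k\chi$, with the kernel acting on $y$. By (2.8) and (2.10), for $b=C\sqrt{aR}$,

$$\|\chi_y^k\|\le b,\qquad \|\chi^k_y-\chi^k_{y'}\|\le b\sqrt{G(y,y')}.$$

The $L^2(P)$-valued variable $\chi^k_{F(y,\pi(y),\xi)}$ has variance $s_k(y):=K\|\chi^k\|^2(y)-\|\chi_y^{k+1}\|^2$. Its squared norm has variance at most $4b^2s_k(y)$.

Apply (2.17) to the families $\chi^k_{F(z,\cdot)}$ and $\|\chi^k_{F(z,\cdot)}\|^2$. W.h.p., for all $j$ and $k<R$, pointwise on $\mathcal X$,

$$\|\hat K_j\chi^k-\chi^{k+1}\|\lesssim\sqrt{\ell s_k/N}+b\ell/N,\qquad \tfrac12s_k\le\hat K_j\|\chi^k\|^2-\|\chi^{k+1}\|^2+O(b^2\ell/N).$$

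The second inequality telescopes to $\sum_{k<R}\hat K_j^{R-1-k}s_k\lesssim b^2$. Moreover,

$$\beta_j=\sum_{k<R}\hat K_j^{R-1-k}\big(\hat K_j\chi^k-\chi^{k+1}\big)(x).$$

The first inequality and Cauchy–Schwarz now give $\|\beta_j\|\lesssim b\sqrt\tau$.

*Step 2: w.h.p., $\sum_j\alpha_j^2\lesssim a\tau^2/\ell$.* Generate a trajectory of $\hat K$ by drawing $R$ independent uniform indices. Let $I$ be the set of indices drawn, and put

$$\varrho:=(1-1/N)^R\ge1/4,\qquad \iota_j:=\mathbf 1\{j\in I\}-(1-\varrho).$$

The conditional distribution of $x_R$ given $j\notin I$ is $\hat\nu_j$. Hence, for any function $h$,

$$(\hat\nu-\hat\nu_j)h=\varrho^{-1}\hat{\mathbb E}[h(x_R)\iota_j]. \tag{2.23}$$

The $\iota_j$ are centered and exchangeable, with variance at most $R/N$ and covariance $(1-2/N)^R-\varrho^2\le0$. Since $\sum_j\iota_j$ has nonnegative variance, this covariance is at least $-R/(N(N-1))$. Their covariance matrix therefore has norm at most $2R/N$. It follows that

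$$\sum_j\alpha_j^2\le32(R/N)\sup w^2\lesssim a\tau^2/\ell.$$

*Step 3: $|\mathbb EZ|\lesssim\sqrt a\,\tau$.* We have $\mathbb E\beta_j(\xi^j)=0$. Applying (2.23) with $h(y)=\chi_y(\xi^j)$ and summing over $j$ gives

$$\mathbb EZ=\frac1{\varrho N}\,\mathbb E\hat{\mathbb E}\Big[\sum_{j\in I}\chi_{x_R}(\xi^j)-(1-\varrho)N\,w(x_R)\Big].$$

The set $I$ is independent of the sample, and $|I|\le R$. Conditionally on $I$, (2.19) bounds the sum by $O(R\sqrt{a\ell}+R\ell)$ w.h.p., uniformly in $x_R$. The second term is $O(R\sqrt{a\tau})$ w.h.p. Both terms are always bounded by $2R^2$, so the exceptional events are negligible. This proves the claim.

*Step 4: concentration.* Fix $k\ge1$ and $\eta:=e^{-k\ell}$. Let $v:=C_k\tau\sqrt{a/\ell}$ with $C_k$ sufficiently large. By Steps 1 and 2 and (2.22), with probability at least $1-\eta$,

$$\sum_j\alpha_j^2\le v^2,\qquad \max_j\|\beta_j\|^2\le Nv^2,\qquad \max_j|Z-Z_j|\le v. \tag{2.24}$$

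Let $M$ be a median of $Z$, let $t\ge M$, and put $f(s):=\min\{[s-t]_+,4v\}$. Then $\operatorname{Var}f(Z)\ge8v^2\Pr\{Z\ge t+4v\}$. Since $Z_j$ does not depend on $\xi^j$, the Efron–Stein inequality [3, Theorem 3.1] gives

$$\operatorname{Var}f(Z)\le\sum_j\mathbb E\big(f(Z)-f(Z_j)\big)^2.$$

On the event (2.24), the $j$-th squared difference is at most

$$2\alpha_j^2\,\mathbf 1\{Z>t-v\}+2N^{-2}\beta_j(\xi^j)^2\,\mathbf 1\{Z_j>t-v,\ \|\beta_j\|^2\le Nv^2\}.$$

Off that event it is at most $16v^2$. The last indicator does not depend on $\xi^j$, so we can integrate over $\xi^j$ first. Using $\Pr\{Z_j>t-v\}\le\Pr\{Z>t-2v\}+\eta$, we obtain

$$8v^2\Pr\{Z\ge t+4v\}\le4v^2\Pr\{Z>t-2v\}+(16N+2)v^2\eta.$$

Iteration gives $\Pr\{Z>M+6iv\}\le2^{-i}+6N\eta$ for all integers $i\ge0$. The same argument applies to $-Z$. Thus $|Z-M|\lesssim\sqrt{a\ell}\,\tau$ w.h.p.

Since $|Z|\le4R$, we also have $|\mathbb EZ-M|\lesssim\sqrt{a\ell}\,\tau$. Together with Step 3, this proves the lemma. ∎

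### 2.3 Proofs of the main results

**Proof of Theorem 2.1.** Let $T$ be the largest power of two not exceeding $N/\ell$. With probability at least $1-\delta$, Lemma 2.2 holds for the whole sample and Lemma 2.3 holds at all net points, for every $R=1,2,4,\dots,T$. We work on this event.

Fix $x_0$ and a stationary policy $\varpi$. Let $\hat V^\varpi(x_0)$ be its cost in the SAA problem, and put $D:=D_\infty(x_0)$. Telescoping $\gamma^tV(x_t)$ gives

$$\hat V^\varpi(x_0)-V(x_0)=D+E_0,\qquad E_0:=\sum_{t\ge0}\gamma^t\,\hat{\mathbb E}P_N\zeta_{z_t}. \tag{2.25}$$

We pass from $E_0$ to $w_\infty(x_0)$ through the quantities

$$E_R:=\sum_{j\ge0}\gamma^{jR}\,\hat{\mathbb E}w_R(x_{jR}),\qquad R=1,2,4,\dots,T.$$

Let $\lambda:=1/(2+2\log_2N)$. We will use the elementary bound

$$\frac{\gamma^s}{1-\gamma^s}\le\frac1{s(1-\gamma)},\qquad s>0. \tag{2.26}$$

*The first level.* For $z=(x,u)$, (2.7) and (2.18) give $|P_N\zeta_z-w_1(x)|\le\lambda\Delta(z)+C\kappa\ell/(\lambda N)$. Hence

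$$|E_0-E_1|\le\lambda D+\frac{C\kappa\ell}{\lambda N(1-\gamma)}.$$

*The intermediate levels.* Let $R<T$. For any $x$, we have

$$\begin{aligned}(\hat K_\varpi^R-K^R)w_R(x)={}&\big[\hat K_\varpi^Rw_R(x)-\hat K^Rw_R(x^\sharp)\big]+(\hat K^R-K^R)w_R(x^\sharp)\\&+\big[K^Rw_R(x^\sharp)-K^Rw_R(x)\big].\end{aligned}$$

Bound the first term by (2.20) and (2.21), the second by Lemma 2.3, and the third by (2.8) and (2.21). Since $G(x,x^\sharp)\le\tau_R$, this gives

$$\begin{aligned}\gamma^R\big|(\hat K_\varpi^R-K^R)w_R(x)\big|&\le C\gamma^{R/2}\Big(\sqrt{a\tau_RD_R(x)}+\sqrt{a\ell}\,\tau_R\Big)\\&\le\lambda D_R(x)+C\gamma^{R/2}\big(a/\lambda+\sqrt{a\ell}\big)\tau_R.\end{aligned}$$

The identity $w_{2R}=w_R+\gamma^RK^Rw_R$ implies

$$E_R-E_{2R}=\sum_{j\ge0}\gamma^{(2j+1)R}\,\hat{\mathbb E}\big[(\hat K_\varpi^R-K^R)w_R(x_{2jR})\big].$$

Also $\sum_j\gamma^{2jR}\hat{\mathbb E}D_R(x_{2jR})\le D$. Using (2.26) with $s=R/2$, we conclude that

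$$|E_R-E_{2R}|\le\lambda D+\frac{C(a/\lambda+\sqrt{a\ell})\,\ell}{N(1-\gamma)}.$$

*The last level.* We have $w_\infty(x_0)=\sum_j\gamma^{jT}K^{jT}w_T(x_0)$. The term $j=0$ agrees with that of $E_T$, and $\operatorname{osc}w_T\lesssim\sqrt a$ by (2.21). Since $T>N/(2\ell)$, (2.26) gives

$$|E_T-w_\infty(x_0)|\le\frac{\gamma^T\operatorname{osc}w_T}{1-\gamma^T}\le\frac{C\sqrt a\,\ell}{N(1-\gamma)}.$$

At most $1+\log_2N$ of these estimates contain the term $\lambda D$, and $a\le2\kappa\log^2N$. Adding them and using (2.25), we find

$$\big|\hat V^\varpi(x_0)-V(x_0)-w_\infty(x_0)-D\big|\le\frac D2+\frac{C\kappa\ell^{3/2}\log^4N}{N(1-\gamma)}.$$

This holds simultaneously for all $\varpi$ and $x_0$. Now $\hat V_N=\inf_\varpi\hat V^\varpi$, we always have $D\ge0$, and $D=0$ for $\varpi=\pi$. Since $(1-\gamma)w_\infty(x_0)=P_N\varphi_{x_0}$, (2.2) follows. ∎

**Proof of Corollary 2.1.** Apply Theorem 2.1 with $\delta=N^{-2}$. On the exceptional event, the left side of (2.2) is at most $2B$ by (2.15). This gives (2.3), and hence the normal limit.

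If $\varphi_x'$ corresponds to another optimal policy, (2.3) gives $\|\varphi_x-\varphi_x'\|\le C\epsilon_N$ for every $N$. Thus the two functions agree in $L^2(P)$.

Since $|\varphi_x|\le B$, the classical Berry–Esseen theorem places $N^{1/2}P_N\varphi_x$ within Kolmogorov distance $CB/(\sigma_xN^{1/2})$ of $\mathcal N(0,\sigma_x^2)$. By (2.2), replacing this variable by $Y_{N,\gamma}(x)$ adds at most $C\epsilon_N/\sigma_x+N^{-2}$. As $\sigma_x\le B$, this proves (2.4). ∎

**Proof of Corollary 2.2.** We indicate the discount factor by a subscript. For $\gamma_0<\gamma$, the Bellman operator with discount $\gamma$ maps $h:=(\gamma_0/\gamma)V_{\gamma_0}$ to $h+(1-\gamma_0/\gamma)V_{\gamma_0}$. By monotonicity, $(1-\gamma)(V_\gamma-h)$ lies between the infimum and supremum of $(1-\gamma_0/\gamma)V_{\gamma_0}$. Therefore

$$(1-\gamma_0)\inf V_{\gamma_0}\le(1-\gamma)V_\gamma(x)\le(1-\gamma_0)\sup V_{\gamma_0}. \tag{2.27}$$

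The same holds for $\hat V_N$. Since $\operatorname{osc}V_{\gamma_0}\le B$, the limit $\rho$ exists.

Take $\gamma_0=1-1/N$. Work on the event used in the proof of Theorem 2.1 for this discount factor, with $\delta=N^{-2}$. There,

$$\operatorname{osc}_xP_N\varphi_{\gamma_0,x}\le\frac{(1-\gamma_0)\operatorname{osc}w_T}{1-\gamma_0^T}\lesssim\frac{B\sqrt a\,\ell}N.$$

By (2.2), the oscillations of both normalized value functions at $\gamma_0$ are then $O(\epsilon_NN^{-1/2})$. Fixing $x_0$ and using (2.27), we obtain

$$|Y_{N,\gamma}(x)-Y_{N,\gamma_0}(x_0)|\lesssim\epsilon_N\quad\text{for all }\gamma\ge\gamma_0\text{ and all }x. \tag{2.28}$$

The left side is always at most $2BN^{1/2}$. This covers the case $N<\max\{\ell,a\}$ and shows that (2.28) also holds in root mean square. By (2.3),

$$\|\varphi_{\gamma,x}-\varphi_{\gamma_0,x_0}\|\lesssim\epsilon_N.$$

As $\epsilon_N\to0$, the Cauchy criterion gives $\varphi_*$ and (2.5).

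If $\gamma_N\to1$, then $\varphi_{\gamma_N,x}\to\varphi_*$. Hence, by (2.3), $Y_{N,\gamma_N}(x)-N^{1/2}P_N\varphi_*\to0$ in mean square, which gives the normal limit. Finally, $N^{1/2}(\hat\rho_N-\rho)=\limsup_{\gamma\uparrow1}Y_{N,\gamma}(x)$, so the last assertion follows from (2.28). ∎

## 3 Inventory and hydro-thermal models

Only (A2) refers to the value function, and it can often be checked from the data. Suppose that (A1) holds and that $c(\cdot,\xi)$ and $F(\cdot,\xi)$ are Lipschitz uniformly in $\xi$.

If $\mathcal Z=\mathcal X\times\mathcal U$, as in [11], then (A2) holds automatically for each fixed $\gamma$. Indeed, an affine map of $\mathcal X$ into itself is nonexpansive in the norm with unit ball $\mathcal X-\mathcal X$. One can therefore take $B$ and $L$ of order $(1-\gamma)^{-1}$.

The next condition gives constants independent of $\gamma$.

**Proposition 3.1** *Suppose that* (A1) *holds and that $c(\cdot,\xi)$ and $F(\cdot,\xi)$ are Lipschitz uniformly in $\xi$. Suppose also that there is a norm $|\cdot|_*$ such that, for every $z=(x,u)\in\mathcal Z$ and $x'\in\mathcal X$, some $z'=(x',u')\in\mathcal Z$ satisfies*

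$$c(z',\xi)-c(z,\xi)+|F(z',\xi)-F(z,\xi)|_*\le|x'-x|_*,\qquad\xi\in\Xi. \tag{3.1}$$

*Then* (A2) *holds with $B$ and $L$ independent of $\gamma$.*

**Proof.** By (3.1), the Bellman operator preserves the class of functions that are 1-Lipschitz for $|\cdot|_*$. This class is closed under uniform convergence, so it contains $V$. The bound on the oscillation follows from compactness of $\mathcal X$. ∎

**Hydro-thermal planning.** Consider the following stationary model, of the type studied numerically in [11]. The energy $x_k$ available in reservoir $k$ is divided into generation $q_k\in[0,\bar q_k]$, spillage $s_k\ge0$ and storage $v_k\in[0,\bar v_k]$. The next state is $v+\xi$, where $0\le\xi_k\le\bar\xi_k$, and $\mathcal X=\prod_k[0,\bar v_k+\bar\xi_k]$. Thermal generation and exchanges lie in a box containing the origin and have linear costs. Any unmet load can be covered by a deficit at unit price $M>0$. Hydro generation, storage and spillage are free.

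To verify (3.1), spill the surplus when $x_k'\ge x_k$. Otherwise, multiply $q_k,s_k,v_k$ by $x_k'/x_k$ and replace the lost generation by deficit. Then (3.1) holds with $|x|_*=M\sum_k|x_k|$.

Suppose that the inflows have a density bounded above and away from zero on a convex body. An example is a nondegenerate lognormal distribution conditioned on a compact box in the open positive orthant. Then (A3)(i) holds. Theorem 2.1 and both corollaries apply with $B,L,\kappa$ independent of $\gamma$, for any number of reservoirs and regardless of degeneracy of the stage linear programs.

**Inventory model.** Let $F=x+u-\xi$, and let the stage cost be $c_0u+\Psi(x+u,\xi)$, where

$$\Psi(y,\xi):=b[\xi-y]_++h[y-\xi]_+,\qquad b>c_0\ge0,\quad h>0.$$

Suppose that the demand has a density on $[0,\bar\xi]$ as in (A3)(i). For both $P$ and $P_N$, a basestock policy with level in $[0,\bar\xi]$ is optimal [11, Section 3]. We may therefore take $\mathcal X=[-\bar\xi,\bar\xi]$ and impose $u\ge0$ and $0\le x+u\le\bar\xi$.

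Two optimal trajectories with the same demands stay within $|x-x'|$ of each other. Their post-order levels coincide once the cumulative demand exceeds $\bar\xi$. The expected time for this is finite and independent of $\gamma$, so (A2) holds uniformly in $\gamma$.

If $x$ is at most the optimal level $x^*$, then $\varphi_x$ is the centered version of $\gamma c_0\xi+\Psi(x^*,\xi)$. We recover the variance of [11, Theorem 3.1], now with the bound (2.4). Initial states in $(x^*,\bar\xi]$ are covered as well.

## 4 Sharpness

**The order in $N$.** Take a single state, $u\in[-1,1]$, $c=(u-\xi)^2$, and $\xi$ uniform on $[-1,1]$. Let $\bar\xi_N$ be the sample mean. The difference inside the absolute value in (2.2) equals $-\bar\xi_N^2$, which has exact order $1/N$. The power $N^{-1/2}$ in (2.4) is also optimal, since costs depending only on $\xi$ give ordinary sample means.

**The assumption on the noise.** The density condition in (A3)(i) cannot simply be dropped. In the inventory model, a gap in the support can make the optimal quantile nonunique. The limit given by [11, (3.7)] is then a minimum of distinct normal variables.

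**The factor $B$.** Even with stage costs in $[0,1]$, the factor $B$ in (2.2) cannot be replaced by a smaller power of $B$. For $H\ge1$, consider

$$\mathcal Z=\{(x,u):|u|\le1,\ |x+u|\le H\},\qquad F=x+u+\xi,\qquad c=|u|, \tag{4.1}$$

with $\xi$ uniform on $[-1,1]$.

**Proposition 4.1** *Problem* (4.1) *satisfies* (A1)–(A3) *with $B=2H+3$, $L=2H+4$ and $\kappa=1$. If $H=2\sqrt N$ and $1-\gamma\le1/(36N)$, then*

$$\mathbb E\Big[(1-\gamma)\big(\hat V_N(0)-V(0)\big)-P_N\varphi_0\Big]\ge\frac1{6\sqrt N}\ge\frac B{42N}.$$

**Proof.** Choosing $x'+u'$ to be the projection of $x'$ on $[-H,H]$ verifies (3.1) for the absolute value. Thus $V$ is 1-Lipschitz, which gives the stated constants.

For any trajectory starting at zero,

$$\Big|\sum_t\gamma^t(u_t+\xi_t)\Big|=(1-\gamma)\Big|\sum_t\gamma^tx_{t+1}\Big|\le H+1.$$

Hence $(1-\gamma)\hat V_N(0)\ge|\bar\xi_N|-(1-\gamma)(H+1)$.

Under $P$, the policy that projects the state on $[-H,H]$ satisfies

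$$\mathbb Ex_{t+1}^2\le\mathbb Ex_t^2-2H\,\mathbb E|u_t|+1/3.$$

Discounted summation gives $(1-\gamma)V(0)\le1/(6H)$. Therefore

$$(1-\gamma)\big(\hat V_N(0)-V(0)\big)\ge|\bar\xi_N|-(1-\gamma)(H+1)-\frac1{6H}. \tag{4.2}$$

Since $\mathbb E\bar\xi_N^4\le3(\mathbb E\bar\xi_N^2)^2$, Hölder's inequality gives $\mathbb E|\bar\xi_N|\ge1/(3\sqrt N)$. For the stated $H$ and $\gamma$, each subtracted term in (4.2) is at most $1/(12\sqrt N)$. Finally, $\mathbb EP_N\varphi_0=0$ and $B\le7\sqrt N$. ∎

If $H/\sqrt N\to\infty$ and $(1-\gamma)H\sqrt N\to0$, then (4.2) gives $Y_{N,\gamma}(0)\ge\sqrt N|\bar\xi_N|-o(1)$. This rules out a centered normal limit. Thus the requirement that $N$ be large compared with $B^2$, implicit in Corollary 2.1, is necessary for this class up to logarithmic factors.
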